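# A Single Curve Yields the Optimistic Sample Sizes of Tanh Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimistic sample size of a target function is the least dimension of a model's tangent space among all parameters representing that target. Zhang et al. found that it equals $k(d+1)$ for a two-layer tanh network, where $d$ is the input dimension and $k$ is the intrinsic width of the target. We give a short proof for every target and every width. Along the curve $(t,t^2,\dots,t^d)$, the relevant tangent functions approach their limits at different rates, and so they are linearly independent. The proof needs no complex poles, Taylor coefficients or generic directions. We also derive the accompanying estimates for diagonal models, matrix factorization, convolutional networks and deep networks. The formula stated for weight-sharing convolutional networks fails for some targets, and we replace it by one that holds for all of them.

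## 1 Introduction

A nonlinear model can often recover a target from fewer samples than it has parameters. Zhang, Zhang, Zhang, Bai, Luo and Xu [1] quantified the best case by the optimistic sample size, and the theory was developed further in [2]. The central result of [1] is that a two-layer tanh network of any sufficient width has optimistic sample size $k(d+1)$ at a target of intrinsic width $k$.

The difficulty is to prove that tanh neurons and their weight derivatives are linearly independent. In [1] the corresponding direct-sum decomposition is asserted without proof. Established proofs of such independence use complex singularities [3, 4, 5] or power series [6]. The usual first move is to restrict the input to a line. On a line, however, the $d$ weight derivatives of a neuron become proportional. One must therefore find directions that separate the weights, prove a one-variable independence theorem, and vary the direction to recover the lost coefficients.

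We replace these three stages by one limit along the moment curve $(t,t^2,\dots,t^d)$. Different neurons acquire different exponential factors, and different derivatives of one neuron acquire different powers of $t$. The same curve works for every network. Comparing tanh neurons by their decay goes back to Sussmann [7], and ordering neurons by growth along a curve is the method of L. Zhang [8]. Our contribution is the choice of curve, which reduces the required independence to two elementary asymptotic formulas.

The main result is Theorem 1, whose entire proof is Appendix A.3. The other estimates of [1] are included for completeness, with one necessary correction for convolutional networks. No proof relies on a cited result.

## 2 Model rank and optimistic sample size

We use the definitions of [1]. For a model $f_\theta$ differentiable in $\theta\in\mathbb R^M$, the tangent space and the model rank at $\theta$ are

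$$
T_\theta=\operatorname{span}\{\partial_{\theta_i}f_\theta\}_{i=1}^M,\qquad R(\theta)=\dim T_\theta .
$$

We say that $\theta$ *represents* $f^*$ if $f_\theta=f^*$. The optimistic sample size of a representable target is

$$
R(f^*)=\min\{R(\theta): f_\theta=f^*\}.
$$

A subscript on $R$ specifies the model. A network with no neurons represents the zero function.

## 3 Optimistic estimate for diagonal models

The simplest examples are linear functions with reparameterized coefficients.

**Proposition 1.** *Consider either of the models*

$$
\sum_{j=1}^d(a_j^2-b_j^2)x_j,\qquad \sum_{j=1}^d a_j^{[1]}\cdots a_j^{[L]}x_j\quad(L\ge2).
$$

*A linear target with exactly $k$ nonzero coefficients has $R(f^*)=k$.*

Each nonzero coefficient forces one tangent direction, and the other coefficients can be switched off (Appendix A.1).

## 4 Optimistic estimate for matrix factorization

**Proposition 2.** *For $f_\theta=AB$ with $A,B\in\mathbb R^{d\times d}$, a target matrix of rank $r$ has optimistic sample size $2rd-r^2$.*

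We use the standard count of the normal space (Appendix A.2), in place of the Kronecker-sum eigenvalue computation in [1].

## 5 Optimistic estimate for neural networks

### 5.1 Two-layer fully-connected and convolutional networks

The fully-connected network of width $m$ is

$$
f_\theta(x)=\sum_{i=1}^m a_i\tanh(w_i^{\mathsf T}x),\qquad a_i\in\mathbb R,\quad w_i,x\in\mathbb R^d .
$$

The *intrinsic width* $k(f^*)$ is the least width at which this model represents $f^*$.

**Theorem 1 (main theorem).** *For every $m$ and every $f^*$ representable at width $m$,*

$$
R_{\mathrm{NN}_m}(f^*)=k(f^*)(d+1).
$$

Write

$$
\phi_w(x)=\tanh(w^{\mathsf T}x),\qquad \psi_{w,h}(x)=x_h\tanh'(w^{\mathsf T}x).
$$

The derivatives with respect to the parameters of neuron $i$ are $\phi_{w_i}$ and $a_i\psi_{w_i,h}$ for $1\le h\le d$. The theorem rests on the following known fact, which we prove along with it in Appendix A.3.

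**Lemma 1.** *Let $W\subset\mathbb R^d$ consist of nonzero vectors that are distinct up to sign. Then the functions $\phi_w,\psi_{w,1},\dots,\psi_{w,d}$, for $w\in W$, are linearly independent.*

We turn to convolution. In one dimension, the kernel positions are $P=\{0,\dots,s-1\}$ and the output positions are $J=\{1,\dots,d+1-s\}$. For $d\times d$ images, replace both sets by their Cartesian squares. Put $S=|P|$ and $N=|J|$. The convolutional network (CNN) with $m$ kernels is

$$
f_\theta=\sum_{i=1}^m g_i,\qquad g_i=\sum_{j\in J}a_{ij}\phi_{w_{ij}},\qquad w_{ij}^{\mathsf T}x=\sum_{\alpha\in P}K_{i\alpha}x_{j+\alpha}.
$$

This is the model of [1], with kernel entries listed in reverse order. Let $k_{\mathrm C}(f^*)$ be the least number of kernels needed to represent $f^*$. The formula stated in [1] for all targets is $k_{\mathrm C}(f^*)(S+N)$, which is $k_{\mathrm C}(f^*)(d+1)$ in one dimension. It is false in that generality.

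**Example.** Let $s=2$, $d\ge3$ and $f^*=\sum_{h=1}^d\tanh x_h$. The kernels $(1,0)$ and $(0,1)$ suffice to represent $f^*$. One kernel supplies only $d-1$ neurons, which is too few by Lemma 1. Hence $k_{\mathrm C}(f^*)=2$. At this two-kernel representation, the output-weight derivatives span the $d$ functions $\tanh x_h$, and there are only four other parameters. Thus $R(f^*)\le d+4<2(d+1)$.

The derivation in [1] treats neurons at different output positions as independent, whereas shifted kernels can produce the same neuron. To account for this, let $\nu(\theta)$ be the number of distinct nonzero vectors $w_{ij}$ up to sign, including those with $a_{ij}=0$. Call two kernels *equivalent* if, after extension by zero, they agree up to translation and sign.

**Theorem 2.** *Let $k=k_{\mathrm C}(f^*)\le m$.*

*(a) For every such target,*

$$
R_{\mathrm{CNN}_m}(f^*)=\min\{\,nS+\nu(\theta):\ \theta\text{ represents }f^*\text{ with }n\le m\text{ kernels}\,\}.
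$$

*(b) If some $k$-kernel representation has pairwise inequivalent kernels, then $R_{\mathrm{CNN}_m}(f^*)=k(S+N)$.*

*(c) In one dimension, the minimum in (a) is attained at $n=k$. Hence it equals $k(d+1)$ if and only if every $k$-kernel representation has $\nu(\theta)=kN$.*

The proof is in Appendix A.4. The kernels of a $k$-kernel representation are distinct up to sign, since otherwise two could be merged. Part (b) therefore applies whenever they have no zero entries.

In the *no-sharing* CNN, each pair $(i,j)$ has its own kernel. Here the answer depends only on the fully-connected intrinsic width (Appendix A.5).

**Theorem 3.** *Every target representable by a no-sharing CNN has optimistic sample size $k(f^*)(S+1)$ in that model.*

The targets treated in [1] have $kN$ nonzero neurons, distinct up to sign and with nonzero output weights. Their intrinsic width is $kN$ by Lemma 1, so Theorem 3 gives the stated value $kN(S+1)$.

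### 5.2 Consequences for width and connectivity

The value in Theorem 1 does not depend on $m$. By Theorem 2(c), the same holds for one-dimensional CNNs, even at the exceptional targets.

The comparison of architectures in [1] also survives the correction. It assumes $k_{\mathrm C}(f^*)=k$ and $k(f^*)=kN$. Every convolutional representation then has $n\ge k$ and $\nu(\theta)\ge kN$, so Theorem 2(a) gives $k(S+N)$. In one dimension, the weight-sharing, no-sharing and fully-connected models therefore have optimistic sample sizes

$$
k(d+1),\qquad kN(s+1),\qquad kN(d+1).
$$

### 5.3 Widening a deep network

**Proposition 3.** *Consider two fully-connected networks with biases, of equal depth and with the same differentiable activation. Suppose one is at least as wide as the other in every hidden layer. If the narrower network has $M_{\mathrm{narr}}$ parameters and represents $f^*$, then*

$$
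R_{\mathrm{wide}}(f^*)\le R_{\mathrm{narr}}(f^*)\le M_{\mathrm{narr}}.
$$

We use the same zero-padding construction as [1] and check its effect on the tangent space directly (Appendix A.6).

## 6 Conclusions and discussion

Theorem 1 follows from one comparison of decay rates and one selection of neurons. It requires neither the exact rank at every parameter point nor a description of all representations of the target.

### 6.1 Relation to earlier proofs

Lemma 1 is contained in Fukumizu's nonsingularity theorem for irreducible networks [3]. Recent treatments include Bioli et al. [4] for shallow networks and Grohs and Trödler [5] for arbitrary depth. These arguments continue the network to complex inputs and isolate poles. The power-series method, developed for a class of analytic activations in [6], compares high-order Taylor coefficients along suitably chosen lines.

Our argument is closest to [7] and [8]. Sussmann [7] uses behavior at infinity to separate the neurons themselves, without their weight derivatives. L. Zhang [8] formulates the principle that functions with ordered growth along a curve are independent. That paper applies it to neurons and their parameter derivatives for activations that diverge at both ends, and also studies tanh neurons. Appendix A.3 applies the same principle to $1$, $1-\phi_w$ and $\psi_{w,h}$ on the moment curve. We are not aware of an earlier proof of Lemma 1 by this substitution.

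### 6.2 Scope of the argument

The two-layer formulas of [1] concern tanh networks without biases, and our proof uses this setting. Two neurons that differ only in their biases have the same decay rate, so the comparison alone does not separate them. The results of [3, 4, 5] allow biases and are more general in that respect.

## Appendix A. Proofs of the estimates

### A.1 Diagonal models (Proposition 1)

**Step 1: Tangent space.** Each coefficient is a homogeneous polynomial of degree at least two in its own block of parameters. The tangent space is spanned by those $x_j$ whose coefficient has nonzero gradient.

**Step 2: Minimum rank.** By Euler's identity, a nonzero coefficient has nonzero gradient. Every representation therefore has rank at least $k$. Setting the other $d-k$ blocks to zero makes their gradients vanish and gives rank $k$. ∎

### A.2 Matrix factorization (Proposition 2)

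**Step 1: Tangent space.** We have $T_\theta=\{XB+AY:X,Y\in\mathbb R^{d\times d}\}$. A matrix $Z$ is orthogonal to this space exactly when $ZB^{\mathsf T}=0$ and $A^{\mathsf T}Z=0$. Such matrices form the space $\ker A^{\mathsf T}\otimes\ker B$, so

$$
R(\theta)=d^2-(d-\operatorname{rank}A)(d-\operatorname{rank}B).
$$

**Step 2: Minimum rank.** Both factors of a rank-$r$ target have rank at least $r$. Both have rank $r$ when $A$ is the target and $B$ is the orthogonal projection onto its row space. The minimum is thus $d^2-(d-r)^2$. ∎

### A.3 Two-layer fully-connected network (Lemma 1 and Theorem 1)

**Step 1: Independence of the tangent functions.** Call a vector *positive* if it is nonzero and its last nonzero coordinate is positive. Since $\phi_{-w}=-\phi_w$ and $\psi_{-w,h}=\psi_{w,h}$, we may assume that every $w\in W$ is positive.

Substitute $x=(t,t^2,\dots,t^d)$ and write $p_w(t)=w^{\mathsf T}x$. As $t\to+\infty$, we have $p_w(t)\to+\infty$ for $w\in W$, so

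$$
1-\phi_w\sim 2e^{-2p_w(t)},\qquad \psi_{w,h}\sim 4t^he^{-2p_w(t)}.
$$

Thus each of the functions $1$, $1-\phi_w$, $\psi_{w,h}$ has a rate $t^he^{-2p_w(t)}$ with its own pair $(w,h)$. The pair is $(0,0)$ for the constant and $(w,0)$ for $1-\phi_w$. The ratio of the rates for two different pairs is

$$
t^{h-h'}e^{-2p_{w-w'}(t)}.
$$

It tends to $0$ or $\infty$, because either $p_{w-w'}$ is a nonconstant polynomial, or $w=w'$ and $h\ne h'$. In any nontrivial finite linear combination, one term therefore dominates all the others, and the combination is not zero. So these functions are independent. Replacing each $1-\phi_w$ by $1-(1-\phi_w)=\phi_w$ preserves independence and proves Lemma 1.

**Step 2: Minimum rank.** Let $k=k(f^*)$ and let $\theta$ represent $f^*$. Among the neurons with $a_i\ne0$ and $w_i\ne0$, keep one for each weight vector up to sign. The target is a linear combination of the kept neurons, so there are at least $k$ of them. Their derivatives $\phi_{w_i}$ and $a_i\psi_{w_i,h}$ are independent by Step 1. Hence $R(\theta)\ge k(d+1)$.

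Conversely, extend a width-$k$ representation by $m-k$ neurons with $a_i=0$ and $w_i=0$. All derivatives with respect to the added parameters vanish, so the rank is at most $k(d+1)$. ∎

### A.4 Two-layer convolutional network (Theorem 2)

We will use an immediate consequence of Lemma 1.

**(U)** If $f^*=\sum_{i=1}^n c_i\phi_{w_i}$, with nonzero $c_i$ and with nonzero $w_i$ distinct up to sign, then every two-layer representation of $f^*$ contains each $w_i$ up to sign. In particular, $k(f^*)=n$.

For images, order the pixels lexicographically. Translations preserve this order.

**Step 1: Tangent space.** Let $\theta$ have $n$ kernels. By Lemma 1, the output-weight derivatives $\phi_{w_{ij}}$ span a space of dimension $\nu(\theta)$. The other $nS$ derivatives are

$$
D_{i\alpha}=\partial_{K_{i\alpha}}f_\theta=\sum_{j\in J}a_{ij}\psi_{w_{ij},\,j+\alpha}.
$$

Thus $R(\theta)\le nS+\nu(\theta)$. We claim that equality holds when the channels $g_1,\dots,g_n$ are linearly independent.

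In that case every $K_i$ is nonzero. Replacing $(a_i,K_i)$ by $(-a_i,-K_i)$ changes neither $g_i$ nor $T_\theta$, so we may assume that all $w_{ij}$ are positive. Let $\ell(\cdot)$ denote the position of the last nonzero entry, so that $\ell(w_{ij})=j+\ell(K_i)$. For each lattice offset $e$, Lemma 1 allows us to define a linear map on the span of the $\psi_{w,h}$ with $w$ positive by

$$
L_e\psi_{w,h}=\begin{cases}\phi_w,&h=\ell(w)+e,\\0,&\text{otherwise.}\end{cases}
$$

It sends $D_{i\alpha}$ to $g_i$ if $\alpha=\ell(K_i)+e$, and to zero otherwise. Applying it to a relation $\sum_{i,\alpha}c_{i\alpha}D_{i\alpha}=0$ gives

$$
\sum_i c_{i,\ell(K_i)+e}\,g_i=0,
$$

where $c_{i\alpha}=0$ for $\alpha\notin P$. Since the $g_i$ are independent and $e$ is arbitrary, all $c_{i\alpha}$ vanish. By Lemma 1, the span of the $D_{i\alpha}$ meets the span of the $\phi_{w_{ij}}$ only in zero. This proves the claim.

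**Step 2: Minimum rank.**

*(a)* Adding zero kernels with zero output weights changes neither the function nor the tangent space. This gives the upper bound.

For the lower bound, let $\theta$ represent $f^*$ with $m$ kernels. Choose a minimal set $I$ of channels whose span contains $f^*$. These channels are independent, and $f^*=\sum_{i\in I}c_ig_i$ with every $c_i\ne0$. Then $\theta'=(c_ia_i,K_i)_{i\in I}$ represents $f^*$, has independent channels, and satisfies $T_{\theta'}\subseteq T_\theta$. By Step 1,

$$
R(\theta)\ge R(\theta')=|I|S+\nu(\theta').
$$

*(b)* In the given representation, every $a_i$ and $K_i$ is a nonzero vector, by minimality of $k$. Any $k$ nonzero, pairwise inequivalent kernels produce $kN$ weight vectors that are distinct up to sign. This representation therefore has $nS+\nu=k(S+N)$.

For each $i$, choose $j$ with $a_{ij}\ne0$. By (U), every representation contains $\pm w_{ij}$ and hence a kernel equivalent to $K_i$. So every representation has $n\ge k$ and $\nu\ge kN$, and (a) gives the result.

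*(c)* Discard zero kernels and group the others into equivalence classes. Different classes share no weight vector up to sign. Hence the cost $ns+\nu$ is a sum over classes, and by Lemma 1 the function contributed by each class depends only on $f^*$.

Within a class, a weight vector $w$ is determined up to sign by $\ell(w)\in\{1,\dots,d\}$. A class with $q\ge1$ kernels therefore has between $N$ and $d=N+s-1$ weight vectors up to sign. Its cost lies in

$$
[\,qs+N,\ (q+1)s+N-1\,],
$$

while an unused class costs zero. So using fewer kernels in a class always costs strictly less.

If a minimizer had more than $k$ kernels, then in some class it would have more kernels than a fixed $k$-kernel representation. Substituting that representation's channels in this class would preserve $f^*$ and lower both the kernel count and the cost, a contradiction. Finally, $\nu\le kN$ when $n=k$, and $ks+kN=k(d+1)$, which gives the stated criterion. ∎

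### A.5 Two-layer no-sharing network (Theorem 3)

**Step 1: Tangent space.** A neuron at position $j$, with weight vector $w$ and output weight $a$, has the $S+1$ derivatives $\phi_w$ and $a\psi_{w,j+\alpha}$ for $\alpha\in P$. In any representation of $f^*$, select neurons as in Step 2 of Appendix A.3. At least $k(f^*)$ are kept, so Lemma 1 gives $R(\theta)\ge k(f^*)(S+1)$.

**Step 2: Minimum rank.** Change the output weights so that the kept neurons alone represent $f^*$. Then set to zero the kernel of every neuron whose output weight is zero. By (U), exactly $k(f^*)$ neurons remain. Only their $k(f^*)(S+1)$ parameters can have nonzero derivatives, so the lower bound is attained. ∎

### A.6 Deep fully-connected networks (Proposition 3)

Take a representation of $f^*$ of least rank in the narrow network. Add the extra neurons with all incoming weights, outgoing weights and biases equal to zero. The function and its derivatives with respect to the old parameters are unchanged.

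The derivative with respect to an incoming weight or the bias of a new neuron vanishes, because that neuron's outgoing weights are zero. Every other new parameter is a weight from a new neuron to an old neuron or to the output. A new neuron has constant value $\sigma(0)$, where $\sigma$ is the activation. The derivative with respect to such a weight is therefore $\sigma(0)$ times the derivative with respect to the bias of the receiving unit.

The tangent space is thus unchanged, which gives $R_{\mathrm{wide}}(f^*)\le R_{\mathrm{narr}}(f^*)$. It is spanned by $M_{\mathrm{narr}}$ functions, which gives the second inequality. ∎
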